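# Critical power-law exponents for the Bernstein-von Mises theorem under species sampling priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider species sampling priors with a fixed atomless base measure, under which the number of distinct values in a sample of size $n$ is almost surely asymptotic to a positive random multiple of $n^\sigma$. We prove that some prior of this kind satisfies the Bernstein-von Mises theorem at every true distribution if and only if $\sigma<2/5$. When only atomless true distributions are considered, the condition becomes $\sigma<2/3$. We also find, for each $\sigma$, the supremum of the exponents of the polynomial contraction rates that can hold at all true distributions. The impossibility results need no closed form for the posterior. The existence results come from an explicit reweighting of the Pitman-Yor process, and cover all uniformly bounded, pointwise measurable Donsker classes.

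**MSC 2020 subject classifications:** 62G20, 62F15, 60G57, 60F17.

**Keywords and phrases:** Bayesian nonparametrics, random discrete measures, exchangeable partitions, power laws, Bayesian bootstrap.

**Contents:** 1. Introduction. 2. Main results. 3. Some applications of Theorems 1 and 2. 4. Proofs.

## 1. Introduction

The posterior of a Dirichlet process satisfies the Bernstein-von Mises theorem whatever the law of the data (Lo (1983), James (2008)). However, this prior generates only about $\log n$ distinct values in a sample of size $n$, and many discrete priors have been designed to replace that logarithm by a power $n^\sigma$ (see De Blasi et al. (2015)). Varron (2014) proved limit theorems for randomly weighted sums of Dirac masses, with the aim of extending the frequentist theory to such priors, and noted that his approach needs an explicit posterior. For the standard power-law priors the Bernstein-von Mises theorem fails at some distributions (see Remark 2.2). In this article we determine when that failure is forced by the power law itself.

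Let $H$ be an atomless probability measure on a Polish space $\mathfrak X$. A *species sampling prior* is the law of

$$Pr:=\sum_{i\ge1}\beta_i\delta_{Y_i},\tag{1}$$

where $\beta_1\ge\beta_2\ge\dots\ge0$ are random weights with sum 1, and the $Y_i$ are i.i.d. with law $H$ and independent of $\boldsymbol\beta=(\beta_i)$. We always assume that $\mathbb P(\beta_k>0)>0$ for each $k$, so that the posterior is defined for every sample.

Let $K_n$ be the number of distinct values among the first $n$ draws from $Pr$. The prior has *index* $\sigma\in(0,1)$ if $K_n/n^\sigma$ converges almost surely to a finite positive limit. The main example is the Pitman-Yor process, whose weights have the Poisson-Dirichlet law $PD(\sigma,\theta)$ (Pitman (2006, Theorem 3.8)).

Consider a sample $(x_1,\dots,x_n)$ with empirical measure $\hat P_n$, distinct values $x_1^*,\dots,x_K^*$ and multiplicities $\mathbf n=(n_1,\dots,n_K)$. The partition it induces has prior probability

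$$\mathsf p(\mathbf n):=\mathbb E\Big(\sum_\iota\prod_{j=1}^K\beta_{\iota(j)}^{n_j}\Big),\tag{2}$$

where $\iota$ runs over the injections from $\{1,\dots,K\}$ to $\mathbb N=\{1,2,\dots\}$. Let $\mathbb P_{\mathbf n}$, with expectation $\mathbb E_{\mathbf n}$, be the law of $(\boldsymbol\beta,\iota)$ having density $\prod_j\beta_{\iota(j)}^{n_j}/\mathsf p(\mathbf n)$ with respect to the product of the prior and the counting measure. Put $W_j:=\beta_{\iota(j)}$ and $R:=1-\sum_jW_j$. The posterior is the law under $\mathbb P_{\mathbf n}$ of

$$Pr_n:=\sum_{j=1}^KW_j\delta_{x_j^*}+\sum_{i\notin\{\iota(1),\dots,\iota(K)\}}\beta_i\delta_{Y_i},\tag{3}$$

the $Y_i$ still being independent with law $H$. This is the standard version of the posterior (Pitman (1996)), and all our statements refer to it. We write $Expect_n(A)$ for the posterior mean of $Pr_n(A)$.

Now let the sample be i.i.d. with law $\mathbf P_0$. We use the following two notions.

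- For $\gamma\in(0,1/2]$, the posterior *contracts at rate $n^{-\gamma}$ at $\mathbf P_0$* if, for each Borel set $A$, the sequence $n^\gamma(Pr_n(A)-\mathbf P_0(A))$ is bounded in probability, under the joint law of the sample and of $Pr_n$.
- The *Bernstein-von Mises property holds at $\mathbf P_0$* if, for each Borel set $A$, the conditional law of $\sqrt n(Pr_n(A)-\hat P_n(A))$ given the sample converges weakly, in probability, to $\mathcal N\big(0,\mathbf P_0(A)(1-\mathbf P_0(A))\big)$.

The second property implies the first with $\gamma=1/2$. Neither requires any uniformity in $A$ or in $\mathbf P_0$.

## 2. Main results

For $\gamma\in(0,1)$, set

$$\sigma^*(\gamma):=\Big(\gamma+\frac1{1-\gamma}\Big)^{-1}.\tag{4}$$

This function decreases from 1 to 0, and $\sigma^*(1/2)=2/5$. Our first result shows that frequentist guarantees limit the number of species a prior can generate. Its conclusions concern the law of $(K_n)$ under the prior.

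**Theorem 1.** *Consider any species sampling prior.*

1. *Let $\gamma\in(0,1/2]$. If the posterior contracts at rate $n^{-\gamma}$ at every discrete $\mathbf P_0$, then $K_n=O(n^{\sigma^*(\gamma)})$ with positive probability.*
2. *If the Bernstein-von Mises property holds at every $\mathbf P_0$, then $K_n=o(n^{2/5})$ with positive probability.*
3. *Let $\gamma\in(0,1/2]$. If the posterior contracts at rate $n^{-\gamma}$ at every atomless $\mathbf P_0$, then $K_n=O(n^{1/(1+\gamma)})$ almost surely. If the Bernstein-von Mises property holds at every atomless $\mathbf P_0$, then $K_n=o(n^{2/3})$ almost surely.*
4. *Let $\gamma\in(0,1)$. If there is a constant $M$ such that*

$$|Expect_n(A)-\hat P_n(A)|\le Mn^{-\gamma}\tag{5}$$

*for all $n$, all samples and all Borel sets $A$, then $K_n=O(n^{\sigma^*(\gamma)})$ almost surely.*

**Remark 2.1.** Here is an informal account of the exponent $2/5$. Take a sample of size $N$ made of a few frequent values and $K$ singletons. Up to factors $e^{O(K)}$, a prior of index $\sigma$ gives it a marginal likelihood which is at least $(NK^{-1/\sigma})^K$ times the best possible one. Now delete the frequent observations gradually. If the posterior is $\sqrt n$-accurate along the way, this ratio loses at most a factor $e^{O(\sqrt N)}$, which is affordable up to $N=K^2$. At the end the singletons form a fixed fraction of the sample, and the ratio is at most $K^{-K/2}$, because a new species has posterior probability $O(n^{-1/2})$. Hence $2-1/\sigma\le-1/2$.

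Our second result shows that all the exponents in Theorem 1 are optimal. It compares the posterior with the Bayesian bootstrap $BB_n:=\sum_jW_j^*\delta_{x_j^*}$ of Rubin (1981), where $W^*$ has the Dirichlet law with parameter $\mathbf n$. Set

$$\mathcal W(\mathbf n):=\inf\mathbb E\|W-W^*\|_1,\tag{6}$$

the infimum being over all couplings in which $W=(W_1,\dots,W_K)$ has its posterior law. Since $R\le\|W-W^*\|_1$, each coupling satisfies

$$\sup_{|f|\le1}|Pr_n(f)-BB_n(f)|\le2\|W-W^*\|_1.\tag{7}$$

**Theorem 2.** *Let $\sigma,\gamma\in(0,1)$, $\theta>0$ and $\epsilon>0$. In each of the two cases below, there is a species sampling prior with the stated property, whose law of weights is mutually absolutely continuous with $PD(\sigma,\theta)$ and within $\epsilon$ of it in total variation. In particular this prior has index $\sigma$.*

1. *If $\sigma<\sigma^*(\gamma)$: there is a constant $C$ such that $\mathcal W(\mathbf n)\le Cn^{-\gamma}$ for all samples.*
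2. *If $\sigma<1/(1+\gamma)$: for each $c>0$ there is a constant $C$ such that $\mathcal W(\mathbf n)\le Cn^{-\gamma}$ for all samples with $K\ge cn$.*

The priors are explicit, and depend on parameters $a\in(0,1)$, $r\ge1$ and $\eta\in(0,1]$. For an integer $m\ge1$, put $\lambda:=m^a$, and let $\mathbb E^{(m)}$ be the expectation under which

$$q\sim PD(\sigma,\theta),\qquad q^\circ\sim PD(0,\lambda),\qquad B\sim Beta(\theta,\lambda)$$

are independent. For $m=0$, take $\lambda=0$, $B=1$ and $q$ as above. Let $\boldsymbol\beta$ be the decreasing rearrangement of all the numbers $Bq_i$ and $(1-B)q_i^\circ$. Write $\|y\|_*:=\sup_ii^{1/\sigma}y_i^\downarrow$, where $y^\downarrow$ is the decreasing rearrangement of $y$. Then $\|q\|_*<\infty$ almost surely, since $i^{1/\sigma}q_i$ converges (Pitman and Yor (1997, Proposition 10)). With $\bar m:=m\vee1$, set

$$V:=\eta\big(\bar m^2B\|q\|_*\big)^r,\qquad w_0:=1,\qquad w_m:=\eta e^{-m}\quad(m\ge1).\tag{8}$$

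The prior is defined by

$$\mathbb E\big(f(\boldsymbol\beta)\big)\ \propto\ \sum_{m\ge0}w_m\,\mathbb E^{(m)}\big(e^{-V}f(\boldsymbol\beta)\big).\tag{9}$$

The penalty $V$ prevents the Pitman-Yor component from absorbing too many of the observed species. The Dirichlet component takes the others.

**Remark 2.2.** We now compare these results with earlier work.

1. James (2008) and Jang et al. (2010) showed that a Pitman-Yor process with $\sigma>0$ is inconsistent at every atomless $\mathbf P_0\ne H$. Jang et al. (2010) and De Blasi et al. (2013) gave consistency criteria in terms of the prediction rule, for species sampling and Gibbs-type priors respectively. These are first order results.
2. The closest work is that of Franssen and van der Vaart (2022). They found the second order limit of the Pitman-Yor posterior at every $\mathbf P_0$. For each $\sigma>0$ it has a bias of size $\sigma K/n$, which destroys the Bernstein-von Mises property at some discrete $\mathbf P_0$, and which is not removed by estimating $\sigma$. Zhang and Hu (2022) found the same bias for normalized generalized gamma processes. Both papers correct the credible sets afterwards. Theorems 1 and 2 show that for $\sigma<2/5$ an arbitrarily small change of the Pitman-Yor prior makes the correction unnecessary for bounded functions, whereas for $\sigma\ge2/5$ every species sampling prior of index $\sigma$ fails somewhere.
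3. Hjort (2000) used the ratio of the probabilities of $n+1$ and of $n$ distinct values to study how fast stick breaking priors are forgotten. Our proof of point 3 of Theorem 1 starts from the same ratio. Catalano and Lavenant (2023) obtained Wasserstein merging rates for posteriors of certain completely random measures.
4. The use of Baire category against posterior distributions goes back to Freedman (1965). Lemma 4.4 below is a product version of the one dimensional Stein kernel bound of Ley et al. (2017).

Three consequences of the theorems are drawn in §3. The proofs of Theorems 1 and 2 and of Corollary 3 occupy §4.

## 3. Some applications of Theorems 1 and 2

### 3.1. The critical exponents 2/5 and 2/3

Let $\mathcal F$ be a uniformly bounded, pointwise measurable $\mathbf P_0$-Donsker class (see Van der Vaart and Wellner (1996)). Let $\mathbb G_{\mathbf P_0}$ be the $\mathbf P_0$-Brownian bridge, and $BL_1$ the set of 1-Lipschitz maps from $\ell^\infty(\mathcal F)$ to $[-1,1]$. The Bernstein-von Mises theorem in $\ell^\infty(\mathcal F)$ is the statement

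$$\sup_{h\in BL_1}\Big|\mathbb E^*\Big(h\big(\sqrt n(Pr_n-\hat P_n)\big)\Big|x_1,\dots,x_n\Big)-\mathbb E\,h(\mathbb G_{\mathbf P_0})\Big|\to0\ \text{ in outer probability.}\tag{10}$$

**Corollary 1.** *For $\sigma\in(0,1)$, the following are equivalent.*

*(a) $\sigma<2/5$.*

*(b) Some species sampling prior of index $\sigma$ has the Bernstein-von Mises property at every $\mathbf P_0$.*

*(c) Some species sampling prior of index $\sigma$ satisfies (10) for every $\mathbf P_0$ and every class $\mathcal F$ as above.*

*If $\mathbf P_0$ ranges over atomless distributions only, the equivalence holds with $2/3$ in place of $2/5$. If it ranges over discrete distributions only, then (b) and (c) hold for $\sigma<2/5$ and fail for $\sigma>2/5$.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by point 2 of Theorem 1. Under (a), choose $\gamma>1/2$ with $\sigma<\sigma^*(\gamma)$, and take the prior from point 1 of Theorem 2. By (7), replacing $Pr_n$ by $BB_n$ changes the left side of (10) by $O(n^{1/2-\gamma})$, uniformly in the sample. For $BB_n$, statement (10) is the exchangeable bootstrap theorem of Praestgaard and Wellner (1993, Theorem 2.2). The atomless case follows in the same way from point 3 of Theorem 1 and point 2 of Theorem 2. The failure in the discrete case is point 1 of Theorem 1 with $\gamma=1/2$. $\square$

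**Remark 3.1.** For $\sigma<2/3$ the proof gives (10) at every $\mathbf P_0$ which is not purely discrete, since $K/n$ then has a positive limit. For $2/5\le\sigma<2/3$ it is therefore the addition of the discrete distributions that makes (b) impossible. We do not settle the case where $\sigma=2/5$ and only discrete $\mathbf P_0$ are considered. Priors with a random base measure are outside the scope of this article.

### 3.2. Optimal exponents of contraction

The inverse of $\sigma^*$ is

$$\gamma^*(\sigma):=\frac{1+\sigma-\sqrt{1-2\sigma+5\sigma^2}}{2\sigma}.\tag{11}$$

**Corollary 2.** *Fix $\sigma\in(0,1)$. Over all species sampling priors of index $\sigma$:*

1. *The supremum of the $\gamma\le1/2$ for which contraction at rate $n^{-\gamma}$ can hold at every $\mathbf P_0$ is $\min\{1/2,\gamma^*(\sigma)\}$. It is unchanged if only discrete $\mathbf P_0$ are considered, and equals $\min\{1/2,1/\sigma-1\}$ if only atomless $\mathbf P_0$ are considered.*
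2. *The supremum of the $\gamma<1$ for which (5) can hold is $\gamma^*(\sigma)$.*

*Proof.* The upper bounds come from Theorem 1. The lower bounds follow from Theorem 2 and (7), because $BB_n(A)$ has conditional mean $\hat P_n(A)$ and conditional variance at most $1/n$. $\square$

For instance, the optimal exponent for the index $1/2$ is $(3-\sqrt5)/2\approx0.382$.

### 3.3. Generic failure for distribution functions

Let $\Sigma$ be the complete metric space of probability vectors on $\mathbb N$, with the distance $\|\cdot\|_1$. Given distinct points $z_1,z_2,\dots$ and $p\in\Sigma$, write $\mathbf P_p:=\sum_ip_i\delta_{z_i}$. Above the critical index, failure is typical in the sense of category.

**Corollary 3.** *Let $\mathfrak X=\mathbb R$, let $z_0$ be a median of $H$, and let $z_0<z_1<z_2<\cdots$. Consider a species sampling prior of index $\sigma>\sigma^*(\gamma)$, where $\gamma\in(0,1/2]$. The set of $p\in\Sigma$ for which*

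$$n^\gamma\sup_{t\in\mathbb R}\big|Pr_n((-\infty,t])-\mathbf P_p((-\infty,t])\big|$$

*is bounded in probability under $\mathbf P_p$ is meagre.*

## 4. Proofs

We write $1^k$ for a string of $k$ ones, $|y|$ for the sum of the entries of $y$, and $\tau_k:=\sum_{i>k}\beta_i$. The letter $C$ denotes constants which may change from line to line.

### Proof of Theorem 1

#### Step 1: Comparison of marginal likelihoods, and proof of point 3

**Lemma 4.1.** *Let $\mathbf n\in\mathbb N^d$, where $d=0$ is allowed and $\mathsf p(\emptyset)=1$.*

*(i) The function $\mathsf p$ does not decrease when an entry is lowered or deleted. If $\Delta\ge0$ and $\mathbf n-\Delta\in\mathbb N^d$, then $\mathsf p(\mathbf n-\Delta)=\mathsf p(\mathbf n)\,\mathbb E_{\mathbf n}\big(\prod_jW_j^{-\Delta_j}\big)$.*

*(ii) If $1\le l\le k$ and $\mathbb P_{(\mathbf n,1^k)}(R\le u)\ge1/2$, then $\mathsf p(\mathbf n,1^k)\le4(u+4l/k)^l\,\mathsf p(\mathbf n,1^{k-l})$.*

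*(iii) $\mathsf p(\mathbf n,1^k)\ge\mathbb E\big(\tau_{d+k}^k\prod_{j\le d}\beta_j^{n_j}\big)$.*

*(iv) Let $s>0$. Almost surely, $\tau_k=O(k^{-s})$ implies $K_n=O(n^{1/(1+s)})$. The same holds with $o$ in place of $O$.*

*Proof.* The monotonicity in (i) holds because a partition determines its restrictions. The identity follows from the definition of $\mathbb P_{\mathbf n}$.

For (ii), let $U$ be the sum of the last $l$ weights $W_j$. Then $R+U$ is the total mass of the atoms not used by the first $d+k-l$ values of $\iota$. Summing first over the last $l$ values of $\iota$ gives

$$\mathsf p(\mathbf n,1^k)\,\mathbb E_{(\mathbf n,1^k)}\big((R+U)^{-l}\big)\le\mathsf p(\mathbf n,1^{k-l}).$$

The last $k$ weights are exchangeable, so $U$ has mean at most $l/k$. Hence $R+U\le u+4l/k$ with probability at least $1/4$, which proves (ii).

For (iii), keep in (2) the injections with $\iota(j)=j$ for $j\le d$, and sum over the other values one at a time. For (iv), note that $\mathbb E(K_n\mid\boldsymbol\beta)\le k+n\tau_k$ for every $k$, and that $K_n/\mathbb E(K_n\mid\boldsymbol\beta)\to1$ almost surely (Karlin (1967, Theorem 8)). $\square$

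To prove point 3, choose $A$ with $H(A)=1/2$ and take $\mathbf P_0:=H(\cdot\mid A^c)$. The observations are distinct and avoid $A$. By symmetry, $Pr_n(A)\ge R/2$ with probability at least $1/2$ given the weights. So the medians $u_n$ of $R$ under $\mathbb P_{1^n}$ are $O(n^{-\gamma})$ under the first assumption of point 3, and $o(n^{-1/2})$ under the second. Lemma 4.1(ii) with $l=1$ gives $\mathsf p(1^k)\le\prod_{n\le k}4(u_n+4/n)$, whence

$$\mathsf p(1^k)^{1/k}=O(k^{-\gamma}),\quad\text{respectively}\quad\mathsf p(1^k)^{1/k}=o(k^{-1/2}).\tag{12}$$

By Lemma 4.1(iii), $\mathbb P\big(\tau_k>2\mathsf p(1^k)^{1/k}\big)\le2^{-k}$. The Borel-Cantelli lemma and Lemma 4.1(iv) now prove point 3.

The first bound in (12) also holds under (5), for any $\gamma\in(0,1)$, since (5) gives $\mathbb E_{1^n}(R)\le Mn^{-\gamma}$.

#### Step 2: A supply of samples with accurate posteriors

In this step we make the assumption of point 1.

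**Lemma 4.2.** *There exist $M<\infty$, a nonincreasing $p^0\in\Sigma$ with a finite number $d_0$ of positive entries, and $\delta\in(0,p^0_{d_0})$, with the following properties.*

*(i) The event $O:=\{\|\boldsymbol\beta-p^0\|_1<\delta/2\}$ has positive probability.*

*(ii) Let $d\ge d_0$ and $L>0$ satisfy $8(d+1)\le e^{L^2/3}$. Let $\mu_0,\dots,\mu_d\ge L^2$ be real numbers with integer sum $m$, such that*

$$\frac{\mu_0}m+\sum_{j=1}^d\Big|\frac{\mu_j}m-p_j^0\Big|<\delta.\tag{13}$$

*Then there exist $\mathbf n\in\mathbb N^d$ and $k\ge1$ such that $|\mathbf n|+k=m$ and*

$$|k-\mu_0|<L\sqrt{\mu_0},\qquad|n_j-\mu_j|<L\sqrt{\mu_j}\quad(1\le j\le d),\tag{14}$$

$$\mathbb P_{(\mathbf n,1^k)}\Big(R\le Mm^{-\gamma},\ \sum_{j\le d}W_j\le1-\frac km+Mm^{-\gamma}\Big)\ge\frac12.\tag{15}$$

*Proof.* Fix distinct points $z_1,z_2,\dots$. For $J\subset\mathbb N$ write $z_J:=\{z_i,\ i\in J\}$, and let $u_{n,M}(p,J)$ be the probability, for a sample from $\mathbf P_p$, that

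$$|Pr_n(z_J)-\hat P_n(z_J)|>Mn^{-\gamma}.$$

This is a Lipschitz function of $p$, uniformly in $J$. As $H$ is atomless, the posterior probability of this event depends on $J$ only through the finitely many observed indices. By dominated convergence, $u_{n,M}$ is continuous on $\Sigma\times\{0,1\}^{\mathbb N}$. The sets

$$\big\{(p,J):\ u_{n,M}(p,J)\le1/24\text{ and }u_{n,M}(p,\mathbb N)\le1/24\text{ for all }n\big\},\qquad M\in\mathbb N,$$

are therefore closed. They cover the space, by the assumption and because $\gamma\le1/2$. By Baire's theorem, one of them contains a set

$$\{p:\|p-p^0\|_1<\delta\}\times\{J:J\cap\{1,\dots,d_0\}=J_0\}.$$

Shrinking this set and permuting $z_1,\dots,z_{d_0}$, we may assume that $p^0$, $d_0$ and $\delta$ are as in the statement.

Let $d\ge d_0$. Use the three sets $\mathbb N$, $J_0$ and $J_0\cup\{d+1,d+2,\dots\}$. The first controls $R$, and the difference of the other two bounds $Pr_n(\{z_i,\ i>d\})$ from below. After doubling $M$, we obtain the following for all $n$ and all $p$ with $\|p-p^0\|_1<\delta$: with probability at least $7/8$,

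$$R\le Mn^{-\gamma}\quad\text{and}\quad Pr_n(\{z_1,\dots,z_d\})\le\hat P_n(\{z_1,\dots,z_d\})+Mn^{-\gamma}.\tag{16}$$

To prove (ii), take $n=m$, and let $p$ consist of $\mu_1/m,\dots,\mu_d/m$ followed by $4m^2$ equal entries of total mass $\mu_0/m$. Let $n_j$ count the observations at $z_j$, for $j\le d$, and let $k$ count the others. Each of the following events has probability at most $1/4$:

- the posterior probability of (16) is below $1/2$, by Markov's inequality;
- (14) fails, since Chernoff's bound gives $2e^{-L^2/3}$ for each count;
- there is a tie among the $k$ other observations.

Any sample avoiding these three events proves (ii).

To prove (i), sample from $\mathbf P_{p^0}$. Then $Pr_n(\{z_j\})\to p_j^0$ in probability for each $j\le d_0$. Decreasing rearrangement is a contraction for $\|\cdot\|_1$, so $O$ has positive posterior probability for some sample. The posterior law of $\boldsymbol\beta$ is absolutely continuous with respect to its prior law, and (i) follows. $\square$

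Put $G:=\lceil5/\delta\rceil$ and $\mathbf g_K:=(GK,\dots,GK)\in\mathbb N^{d_0}$. The next lemma replaces (12) when only discrete distributions are available.

**Lemma 4.3.** *We have $\mathsf p(\mathbf g_K,1^K)^{1/K}=O(K^{-\gamma})$.*

*Proof.* Let $v:=\big(\delta/4,(1-\delta/4)p_1^0,\dots,(1-\delta/4)p^0_{d_0}\big)$. Fix $L$ with $8(d_0+1)\le e^{L^2/3}$, and an integer $h\ge L/\min_jv_j$. For $i\ge1$, apply Lemma 4.2(ii) with $m_i:=h^2i^2$ and $\mu:=m_iv$, and call the result $(\mathbf n^i,k_i)$.

From $i-1$ to $i$, each $\mu_j$ increases by $v_jh^2(2i-1)$, while the two deviations in (14) add up to less than $Lh(2i-1)$. Hence $\mathbf n^{i-1}\le\mathbf n^i$, and $l_i:=k_i-k_{i-1}$ lies in $[1,Ci]$. Also $k_i\sim\delta m_i/4$, so that $l_i/k_i\le Ck_i^{-1/2}\le Ck_i^{-\gamma}$. By (15) and Lemma 4.1(i), (ii),

$$\mathsf p(\mathbf n^i,1^{k_i})\le(Ck_i^{-\gamma})^{l_i}\,\mathsf p(\mathbf n^{i-1},1^{k_{i-1}}).$$

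Iteration gives $\mathsf p(\mathbf n^i,1^{k_i})\le C^{k_i}(k_i!)^{-\gamma}$. For large $K$, take the last $i$ with $k_i\le K$. Then $\mathbf n^i\le\mathbf g_K$ and $K-k_i=O(\sqrt K)$, and the monotonicity of $\mathsf p$ concludes the proof. $\square$

#### Step 3: Deleting the frequent observations

We treat two situations together.

- **(I)** The assumption of point 1 holds, and $O$, $d_0$, $\mathbf g_K$ are as in Step 2.
- **(II)** Condition (5) holds, $O$ is the sure event, $d_0=0$ and $\mathbf g_K$ is empty.

For an integer $K$, put

$$b:=\frac1{1-\gamma},\qquad L:=\lceil b\log K\rceil,\qquad D:=\lfloor K/L^8\rfloor.$$

**Proposition 4.1.** *In both situations there is $c>0$ such that the following holds for all large $K$. Let $0<N\le K^b$ and $t\ge K^{-b}$, and assume that*

$$E:=O\cap\{\tau_D\le K/N,\ \tau_{2K}\ge t\}$$

*has probability at least $e^{-K}$. Then*

$$\mathsf p(\mathbf g_K,1^K)^{1/K}\ge c\,tN/K.\tag{17}$$

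*Proof.* All constants below are independent of $K$, $N$ and $t$. Put $C_0:=6G/\delta$ in situation (I), so that $C_0\ge12/\delta$, and $C_0:=12$ in situation (II). On $O$ we have $\beta_j\ge\delta/2$ for $j\le d_0$, so Lemma 4.1(iii) gives $\mathsf p(\mathbf g_K,1^K)\ge e^{-CK}t^K$. This settles the case $N<C_0K$. From now on, $N\ge C_0K$.

*Localization.* The vector $(K^{-b}\lfloor K^b\beta_j\rfloor)_{j\le D}$ takes at most $(K^b+1)^D\le e^K$ values. It is thus equal to a fixed vector $p$ on an event $E'\subset E$ of probability at least $e^{-2K}$. Let $p_1,\dots,p_d$ be the positive entries of $p$. They are at least $K^{-b}$, and

$$0\le1-|p|\le K/N+DK^{-b}\le2K/N.$$

In situation (I) this gives $\|p-p^0\|_1<2\delta/3$. Hence $d\ge d_0$, and $p_j\ge\delta/3$ for $j\le d_0$.

*A chain of samples.* Let $N_i:=Ne^{-i/L}$ for $0\le i\le I$, where $I$ is the last index with $N_I\ge C_0K$. Then $N_I\le eC_0K$ and $I+1\le L^2$. For $0\le i\le I$ and $1\le j\le d$, define

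$$\mu_0^i:=K+(I+1-i)\lceil K^{2/3}\rceil,\qquad\mu_j^i:=\lceil N_ip_j\rceil+(I+1-i)L^5,\tag{18}$$

and let $m_i:=|\mu^i|$. The vector $\mu^i-(0,N_ip)$ is nonnegative, with sum at most $2K$. Therefore $|m_i-N_i|\le2K$.

In situation (I), the left side of (13) is less than $4/C_0+2\delta/3\le\delta$, and Lemma 4.2(ii) provides $(\mathbf n^i,k_i)$. In situation (II), take $k_i:=\mu_0^i$ and $n_j^i:=\mu_j^i$. In both cases (14) holds and, for every $T\ge0$,

$$\mathbb E_{(\mathbf n^i,1^{k_i})}\exp\Big(-T\sum_{j\le d}W_j\Big)\ge\frac12\exp\Big(-T\Big(1-\frac{k_i}{m_i}+Mm_i^{-\gamma}\Big)\Big).\tag{19}$$

This follows from (15) in situation (I), and from (5) and Jensen's inequality in situation (II). We end the chain with

$$N_{I+1}:=0,\qquad\mathbf n^{I+1}:=(\mathbf g_K,1^{d-d_0}),\qquad k_{I+1}:=K.$$

*The chain is decreasing.* By (14) and (18), $K=k_{I+1}\le k_I\le\dots\le k_0\le K+2L^2K^{2/3}$. For $0\le i\le I$, put

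$$T_i:=N_i-N_{i+1}\ge\frac{N_i}{2L},\qquad\nu_j^i:=T_ip_j,\qquad\Delta_j^i:=n_j^i-n_j^{i+1}.$$

Since $\mu_j^i\le2L\nu_j^i+2L^7$, the same two displays give

$$|\Delta_j^i-\nu_j^i-L^5|\le3L^{3/2}\sqrt{\nu_j^i}+3L^{9/2},\tag{20}$$

unless $i=I$ and $j\le d_0$. As $3L^{3/2}\sqrt\nu\le\nu+3L^3$, inequality (20) implies $\Delta_j^i\ge0$. For the $d_0$ exceptional pairs we have $\nu_j^I\ge C_0K\delta/3=2GK$ and $n_j^I=(1+o(1))\nu_j^I$, so that $0\le\Delta_j^I\le2\nu_j^I$.

Now introduce

$$\phi(\Delta,\nu):=\sup_{x>0}\{\Delta\log x-\nu(x-1)\}=\Delta\log\frac\Delta\nu-\Delta+\nu\le\frac{(\Delta-\nu)^2}\nu.$$

Consider a pair satisfying (20). If $\nu_j^i\ge L^5$, then $\phi(\Delta_j^i,\nu_j^i)\le CL^5$. Otherwise $\Delta_j^i\le CL^5$ and $\nu_j^i\ge K^{-b}$, so $\phi(\Delta_j^i,\nu_j^i)\le CL^6$. An exceptional pair contributes at most $N_I$. Consequently

$$\sum_{i=0}^I\sum_{j=1}^d\phi(\Delta_j^i,\nu_j^i)\le CDL^8+CK\le CK.\tag{21}$$

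*The likelihood along the chain.* Write $\mathsf p_i:=\mathsf p(\mathbf n^i,1^{k_i})$. By Lemma 4.1(i),

$$\mathsf p_{i+1}\ge\mathsf p(\mathbf n^{i+1},1^{k_i})=\mathsf p_i\,\mathbb E_{(\mathbf n^i,1^{k_i})}\Big(\prod_{j\le d}W_j^{-\Delta_j^i}\Big).$$

The definition of $\phi$ gives $\Delta_j^i\log(W_j/p_j)\le T_i(W_j-p_j)+\phi(\Delta_j^i,\nu_j^i)$. Using (19), $k_i\ge K$ and $1-|p|\le2K/N$, we obtain

$$\log\frac{\mathsf p_{i+1}}{\mathsf p_i}\ge-\sum_j\Delta_j^i\log p_j-\sum_j\phi(\Delta_j^i,\nu_j^i)+T_i\Big(\frac K{m_i}-\frac{2K}N-Mm_i^{-\gamma}\Big)-\log2.\tag{22}$$

We sum (22) over $0\le i\le I$. First, $\sum_iT_i=N$. Next, as $m_i\ge N_i/2$,

$$\sum_iT_im_i^{-\gamma}\le2\int_0^Nx^{-\gamma}dx=2bN^{1-\gamma}\le2bK.$$

Finally, $1/m_i\ge1/N_i-2K/N_i^2$, so that

$$\sum_{i<I}\frac{T_i}{m_i}\ge I(1-e^{-1/L})-\frac{2K}{N_I}\ge\frac IL-1\ge\log\frac NK-C.$$

Together with (21), these bounds yield

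$$\log\mathsf p_{I+1}\ge\log\mathsf p_0-\sum_j(n_j^0-n_j^{I+1})\log p_j+K\log\frac NK-CK.$$

On $E'$ we have $\beta_j\ge p_j$ and $\tau_{d+k_0}\ge\tau_{2K}\ge t$. By Lemma 4.1(iii),

$$\log\mathsf p_0\ge-2K+\sum_jn_j^0\log p_j+k_0\log t.$$

Since $\log t$ and the $\log p_j$ are at least $-L$, and $p_j\ge\delta/3$ for $j\le d_0$, we have $(k_0-K)\log t\ge-K$ and $\sum_jn_j^{I+1}\log p_j\ge-CK$. Thus $\log\mathsf p_{I+1}\ge K\log(tN/K)-CK$. As $\mathsf p(\mathbf g_K,1^K)\ge\mathsf p_{I+1}$, this proves (17). $\square$

#### Step 4: Proof of points 1, 2 and 4

Put $s:=\gamma+b-1$. Then $0<s<b$ and $1/(1+s)=\sigma^*(\gamma)$. Let

$$\kappa:=\limsup_{K\to\infty}K^\gamma\,\mathsf p(\mathbf g_K,1^K)^{1/K}.$$

We claim that, in both situations,

$$\limsup_{K\to\infty}K^s\tau_{2K}\le\kappa/c\quad\text{almost surely on }O.\tag{23}$$

Let $u>0$ be such that $O\cap\{\limsup K^s\tau_{2K}>u\}$ has positive probability. On this event, take a large $K'$ with $K'^s\tau_{2K'}>u$, and let $K$ maximize $k^b\tau_{2k}$ over $k\le K'$. Then $K^b\tau_{2K}\ge uK'^{\,b-s}$. It follows that $K\to\infty$ with $K'$, and that $\tau_{2K}\ge uK^{-s}$. Comparison with $k=\lfloor D/2\rfloor$ gives $\tau_D\le(3L^8)^b\tau_{2K}$. So, with positive probability, infinitely many of the events

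$$E_K:=O\cap\big\{\tau_{2K}\ge uK^{-s},\ \tau_D\le(3L^8)^b\tau_{2K}\big\}$$

occur. By the Borel-Cantelli lemma, $\mathbb P(E_K)\ge K^{-2}$ for infinitely many $K$.

For such a $K$, large enough, split $[uK^{-s},1]$ into $O(L)$ dyadic intervals. This gives $t\ge uK^{-s}\ge K^{-b}$ for which $E_K\cap\{t\le\tau_{2K}\le2t\}$ has probability at least $e^{-K}$. Proposition 4.1 applies with $N:=\min\{K^b,K/(2t(3L^8)^b)\}$, and gives

$$\mathsf p(\mathbf g_K,1^K)^{1/K}\ge c\min\Big\{uK^{b-1-s},\frac1{2(3L^8)^b}\Big\}=cuK^{-\gamma}.$$

Hence $u\le\kappa/c$, which proves (23).

In point 1, $\kappa<\infty$ by Lemma 4.3. In point 4, $\kappa<\infty$ by (12). In point 2 we are in situation (I) with $\gamma=1/2$, and $\kappa=0$ by (12), because $\mathsf p(\mathbf g_K,1^K)\le\mathsf p(1^K)$. In each case (23) and Lemma 4.1(iv) give the stated bound on $K_n$, almost surely on $O$. $\square$

### Proof of Theorem 2

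We use the prior (9). Choose $a<1-\gamma$ close to $1-\gamma$, and then $r$ large, so that $\rho:=1/\sigma-1/r$ satisfies

$$\rho>\frac1a+1-a\quad\text{in point 1},\qquad\rho>2-a\quad\text{in point 2}.\tag{24}$$

Constants may depend on all the parameters, but not on the sample. Since $\mathcal W\le2$, we may assume that $n$ is large.

#### Step 1: Comparison with the Pitman-Yor process

The term $m=0$ of (9) has the positive density $\exp(-\eta\|q\|_*^r)$ with respect to $PD(\sigma,\theta)$, and this density tends to 1 as $\eta\to0$. The other terms have total mass at most $\eta$. We can thus fix $\eta$ so that the total variation distance is less than $\epsilon$.

It remains to see that, for $m\ge1$, the law of $\boldsymbol\beta$ under $\mathbb E^{(m)}$ is absolutely continuous with respect to $PD(\sigma,\theta)$. Let $\zeta\sim Gamma(\theta/\sigma)$ and, given $\zeta$, consider a Poisson process on $(0,\infty)$ with intensity

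$$\varrho_1(x):=\frac{\zeta\sigma}{\Gamma(1-\sigma)}x^{-1-\sigma}e^{-x}.$$

The sum of its points is $Gamma(\theta)$, and is independent of the normalized ranked points, which have law $PD(\sigma,\theta)$ (Pitman and Yor (1997, Proposition 21)). The same holds for $\varrho_2(x):=\lambda x^{-1}e^{-x}$, with $Gamma(\lambda)$ and $PD(0,\lambda)$. So $\boldsymbol\beta$ is obtained by normalizing a Poisson process with intensity $\varrho_1+\varrho_2$. Two Poisson processes whose intensities are equivalent and at finite Hellinger distance have equivalent laws (Takahashi (1990)). This applies here, because

$$\int_0^\infty\big(\sqrt{\varrho_1+\varrho_2}-\sqrt{\varrho_1}\big)^2\le\int_0^\infty\frac{\varrho_2^2}{\varrho_1}<\infty.$$

#### Step 2: A transport inequality for the posterior

**Lemma 4.4.** *Let $\xi_1,\dots,\xi_l$ be independent gamma variables with unit scale. Let $\Psi$ be 1-Lipschitz for $\|\cdot\|_1$, and let $f$ be bounded, and Lipschitz as a function of $(\log\xi_j)_{j\le l}$. Then*

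$$|\mathrm{Cov}(f(\xi),\Psi(\xi))|\le\mathbb E\sum_j|\xi_j\,\partial_jf(\xi)|.$$

*Proof.* Take first $l=1$, and let $\varphi$ be the density of $\xi$. Hoeffding's identity reads

$$\mathrm{Cov}(f,\Psi)=\iint f'(x)\Psi'(y)\,\mathrm{Cov}(\mathbb 1_{\{\xi>x\}},\mathbb 1_{\{\xi>y\}})\,dx\,dy.$$

The kernel is nonnegative, and its integral in $y$ is $\mathrm{Cov}(\mathbb 1_{\{\xi>x\}},\xi)=x\varphi(x)$. This proves the claim for $l=1$.

In general, let $f_j$ and $\Psi_j$ be the conditional expectations given $\xi_1,\dots,\xi_j$. Then

$$\mathrm{Cov}(f,\Psi)=\sum_j\mathbb E\,\mathrm{Cov}(f_j,\Psi_j\mid\xi_1,\dots,\xi_{j-1}).$$

Apply the case $l=1$ to each term, noting that $\Psi_j$ is 1-Lipschitz in $\xi_j$ and that $|\partial_jf_j|\le\mathbb E(|\partial_jf|\mid\xi_1,\dots,\xi_j)$. $\square$

Extend $\mathbb P_{\mathbf n}$ to the variables $(m,B,q,q^\circ)$ by the same change of measure. Let $S$ be the set of those $j\le K$ for which $W_j$ is one of the weights $Bq_i$, and let $|S|$ be its cardinality.

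**Proposition 4.2.** *For every sample, $n\,\mathcal W(\mathbf n)\le C\big(1+\mathbb E_{\mathbf n}(V+\lambda+|S|)\big)$.*

*Proof.* Condition on $m$ and $S$. Put $k:=|S|$ and $n_S:=\sum_{j\in S}n_j$. Ignore the factor $e^{-V}$ for the moment. The following three objects are then independent under the posterior, and their laws are given by conjugacy and by Pitman (1996, Corollary 20).

- The variable $B$ is $Beta(\theta+n_S,\lambda+n-n_S)$.
- The observed weights of $q$ and its remaining mass are Dirichlet with parameters $(n_j-\sigma)_{j\in S}$ and $\theta+k\sigma$. The remaining mass is split according to an independent $q'\sim PD(\sigma,\theta+k\sigma)$.
- The observed weights of $q^\circ$ and its remaining mass are Dirichlet with parameters $(n_j)_{j\notin S}$ and $\lambda$.

We may therefore write $W_j=\xi_j/|\xi|$, where $\xi_1,\dots,\xi_{K+2}$ are independent gamma variables, independent of $q'$, with shapes

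$$n_j-\sigma\mathbb 1_S(j)\quad(j\le K),\qquad\theta+k\sigma,\qquad\lambda.$$

The last variable is omitted if $m=0$. The actual posterior given $(m,S)$ is obtained by reweighting this law by $e^{-V}$. In (8) we now have

$$B\|q\|_*=\big\|\big((\xi_j)_{j\in S},\ \xi_{K+1}q'\big)\big\|_*\big/|\xi|.$$

The numerator and the denominator are nondecreasing and homogeneous of degree one in $\xi$. So $\log V$ is a $2r$-Lipschitz function of $(\log\xi_j)$ for the supremum norm. Hence, almost everywhere,

$$\sum_j|\xi_j\,\partial_je^{-V}|\le2rVe^{-V}.\tag{25}$$

Let $g:\mathbb R^K\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|_1$, with $g(0)=0$, so that $|g(W)|\le1$. The function $\Psi(\xi):=|\xi|\,g(\xi_1/|\xi|,\dots,\xi_K/|\xi|)$ is 3-Lipschitz. Since $|\xi|$ is independent of $(\xi/|\xi|,q')$,

$$\frac{\mathbb E(e^{-V}\Psi(\xi))}{\mathbb E(e^{-V})}=(n+\theta+\lambda)\,\mathbb E_{\mathbf n}\big(g(W)\mid m,S\big).$$

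By (25) and Lemma 4.4, applied conditionally on $q'$, this differs from $\mathbb E\Psi(\xi)$ by at most $6r\,\mathbb E_{\mathbf n}(V\mid m,S)$.

Define $\xi^*$ by adding an independent $Gamma(\sigma)$ variable to each $\xi_j$ with $j\in S$, and setting the coordinates beyond $K$ to zero. Then $\mathbb E\Psi(\xi^*)=n\,\mathbb Eg(W^*)$ and $\mathbb E\|\xi-\xi^*\|_1=2k\sigma+\theta+\lambda$. Altogether,

$$n\big|\mathbb E_{\mathbf n}(g(W)\mid m,S)-\mathbb Eg(W^*)\big|\le6r\,\mathbb E_{\mathbf n}(V\mid m,S)+6k+4(\theta+\lambda).$$

Average over $(m,S)$, and use the Kantorovich-Rubinstein duality. $\square$

#### Step 3: The size of the latent variables

**Proposition 4.3.** *For all samples in point 1, and for all samples with $K\ge cn$ in point 2,*

$$\mathbb E_{\mathbf n}(V+\lambda+|S|)\le Cn^a\log n.$$

*Proof.* Write $(x)_l:=x(x+1)\cdots(x+l-1)$. Given $(m,B,q)$, integrate out $q^\circ$ by the Ewens formula. The joint probability of the observed partition and of a set $S$ of size $k$, multiplied by $n!/\prod_{j\le K}(n_j-1)!$, is then

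$$\mathcal L_S:=\frac{n!}{\prod_{j\in S}(n_j-1)!}\Big(\sum_\iota\prod_{j\in S}(Bq_{\iota(j)})^{n_j}\Big)(1-B)^{n-n_S}\frac{\lambda^{K-k}}{(\lambda)_{n-n_S}}.\tag{26}$$

Here $\iota$ runs over the injections from $S$ to $\mathbb N$. For $m=0$, only $S=\{1,\dots,K\}$ contributes, and the last two factors equal 1. With $Z:=\sum_{m,S}w_m\mathbb E^{(m)}(e^{-V}\mathcal L_S)$, Bayes' formula gives

$$\mathbb E_{\mathbf n}\big(e^{V/2+\lambda+|S|}\big)=\frac1Z\sum_{m,S}w_m\,e^{m^a+|S|}\,\mathbb E^{(m)}\big(e^{-V/2}\mathcal L_S\big).\tag{27}$$

*The denominator.* Keep only the term $S=\emptyset$, $m=\lceil aK\rceil$. Then $m\le n$, $1\le\lambda\le n^a$, and

$$e^{-m}\lambda^K\ge e^{-1}(aK/e)^{aK},\qquad n!/(\lambda)_n\ge(n+1)^{-\lambda}.$$

As $\lambda\ge1$, the event $\{B\le n^{-2}\}$ has probability at least $n^{-2\theta}$. If in addition $\|q\|_*$ is at most its median, then $V\le C$ and $(1-B)^n\ge1/2$. Therefore

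$$Z\ge(aK/e)^{aK}e^{-Cn^a\log n}.\tag{28}$$

*The numerator.* In (26), use $n!\le n^k(n-k)!$, $(\lambda)_{n-n_S}\ge(n-n_S)!$, and

$$\frac{(n-k)!}{(n-n_S)!\prod_{j\in S}(n_j-1)!}\,(1-B)^{n-n_S}\prod_{j\in S}(Bq_{\iota(j)})^{n_j-1}\le1,$$

the left side being a multinomial probability. This gives

$$\mathcal L_S\le(nB)^k\,\bar m^{aK}\sum_\iota\prod_{j\in S}q_{\iota(j)}.$$

For $k\ge1$, a generating function bound shows that the last sum is at most

$$k!\,\|q\|_*^k\,k^{-k/\sigma}\prod_{i\ge1}\big(1+(k/i)^{1/\sigma}\big)\le k!\,\big(C\|q\|_*k^{-1/\sigma}\big)^k,$$

since $\int_0^\infty\log(1+y^{-1/\sigma})dy<\infty$. Moreover $\binom Kkk!\le K^k$ and, by (8),

$$(B\|q\|_*)^ke^{-V/2}=\bar m^{-2k}(V/\eta)^{k/r}e^{-V/2}\le\bar m^{-2k}(Ck^{1/r})^k.$$

Writing $u:=(aK-2k)_+$, we obtain

$$\sum_{|S|=k}e^{-V/2}\mathcal L_S\le(CnKk^{-\rho})^k\,\bar m^u,\tag{29}$$

where the first factor is read as 1 when $k=0$.

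Next we sum over $m$. For $m\ge1$ we have $m^ue^{-m}\le(u/e)^u\le(aK/e)^u$. For $m\ge4K$ we also have $m^ue^{-m}\le(2u/e)^ue^{-m/2}\le(aK/e)^ue^{-m/4}$. In the sum below, the terms $m=0$ and $m=1$ are equal. Hence

$$\sum_{m\ge0}\bar m^ue^{-m+m^a}\le(aK/e)^ue^{CK^a}.\tag{30}$$

Since $w_m\le e^{-m}$ and $aK-u=\min\{2k,aK\}$, displays (27) to (30) yield

$$\mathbb E_{\mathbf n}\big(e^{V/2+\lambda+|S|}\big)\le e^{Cn^a\log n}\Big(1+\sum_{k=1}^K(CnKk^{-\rho})^kK^{-\min\{2k,aK\}}\Big).$$

The $k$-th term of this sum is at most $t_k^k$, where

$$t_k:=\begin{cases}CnK^{-1}k^{-\rho}&\text{if }2k\le aK,\\ CnK^{1-a-\rho}&\text{if }2k>aK.\end{cases}$$

In the second case we used $k>aK/2$ and $aK\ge ak$. We always have $t_k\le Cn$, so the terms with $k<n^a$ contribute at most $e^{Cn^a\log n}$.

Now let $n^a\le k\le K$. In point 1, $t_k\le Cn^{1+a(1-a-\rho)}$. In point 2, $t_k\le C\max\{n^{-a\rho},n^{2-a-\rho}\}$. Both bounds tend to zero by (24), so these terms add up to at most 1 for large $n$. Thus (27) is at most $e^{Cn^a\log n}$, and Jensen's inequality concludes the proof. $\square$

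Propositions 4.2 and 4.3 give $\mathcal W(\mathbf n)\le Cn^{a-1}\log n$. Since $a<1-\gamma$, Theorem 2 follows. $\square$

### Proof of Corollary 3

Write $A_d:=(-\infty,z_d]$. Let $F_M$ be the set of $p\in\Sigma$ such that, for all $n\ge1$ and $d\ge0$, the event $\{|Pr_n(A_d)-\hat P_n(A_d)|>Mn^{-\gamma}\}$ has probability at most $1/24$ under $\mathbf P_p$. These sets are closed, and their union over $M\in\mathbb N$ contains the set in the statement. If that set is not meagre, some $F_M$ contains a ball, whose centre $p^0$ may be taken with support $\{1,\dots,d_0\}$.

Let $p$ lie in this ball. The sample avoids $A_0$ and $H(A_0)=1/2$, so the symmetry argument preceding (12) shows that $R>2Mn^{-\gamma}$ has probability at most $1/12$. Also $Pr_n(\{z_1,\dots,z_d\})\le Pr_n(A_d)$. Hence (16) holds with probability at least $7/8$, with $2M$ in place of $M$. Under $\mathbf P_{p^0}$ we have $R\to0$ and $Pr_n(A_j\setminus A_{j-1})\to p_j^0$ in probability, so $Pr_n(\{z_j\})\to p_j^0$.

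These two facts give Lemma 4.2, which is the only way the assumption of point 1 of Theorem 1 enters its proof. So $K_n=O(n^{\sigma^*(\gamma)})$ with positive probability, which contradicts $\sigma>\sigma^*(\gamma)$. $\square$
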